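# Affine Bounds on the Bias Terms of Random Walks in the Quarter-plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov reward error bounds rest on bounds for the bias terms, and it has been open when these can be taken affine. We show that affine bounds exist for every non-degenerate nearest-neighbor random walk in the quarter-plane that satisfies the classical strict drift conditions for ergodicity. If these conditions hold with margin $\delta$, the bias terms of a normalized componentwise linear reward are at most $C(|n|/\delta+1/\delta^2)$ at all times, where $C$ depends only on a non-degeneracy parameter. The slope has the optimal order, and the resulting error bounds are uniform in heavy traffic. We also give a family of stable walks for which, close to critical load, the usual one-step induction along the unit directions fails for all bounding functions and all coefficients of a given range. In three dimensions affine bounds can fail. Under negative drift and an emptying condition they hold in every dimension.

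## 1 Introduction

Many systems with two queues are modeled by a random walk on $S=\{0,1,\dots\}^2$ whose transition probabilities are constant in the interior and along each axis. The quantity of interest is the stationary mean $\mathcal F=\sum_n\pi(n)F(n)$ of a reward $F$. Since $\pi$ is rarely known, one replaces the walk by a tractable one and bounds the error. The Markov reward approach of van Dijk and Puterman [18, 19] expresses this error through the *bias terms* $D_i^t(n)$. These measure how the expected reward over $t$ steps changes when one customer is added to queue $i$ in state $n$.

Goseling, Boucherie and van Ommeren [12] showed that the search for componentwise linear bounds on the bias terms, together with their proof by induction on $t$, is a linear program. The program has been extended to other perturbed walks [7] and to higher dimensions [3]. However, it is infeasible for some ergodic walks, including the main example of [12] at loads above $1/2$. Bai and Goseling [4] raised the question whether such failures are caused by the method or by the absence of affine bounds. They proved quadratic bounds for walks in which every non-empty queue has negative drift in every state.

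The *main contribution* of this paper is an answer to that question. Consider an irreducible nearest-neighbor walk whose interior steps generate $\mathbb Z^2$ and which can step away from both axes. If it satisfies the classical strict drift conditions with margin $\delta$, then for normalized componentwise linear rewards
$$|D_i^t(n)|\le \frac C\delta\Big(|n|+\frac1\delta\Big)\qquad\text{for all }i,\ n,\ t$$
(Theorem 1). No monotonicity is assumed. The constant depends only on the non-degeneracy parameter of Assumption 2, and not on $\delta$.

The other results describe the limits of this theorem and of the inductive method.

- The induction of [12] cannot prove Theorem 1. We give stable walks for which its constraints have no solution close to critical load, whatever the bounding functions and whatever the coefficients of a given range (Theorem 3). Optimizing over these coefficients, as proposed in [12], therefore does not restore feasibility in general.
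- Affine bounds fail for the total queue length when the interior drift is zero and the stationary mean is finite (Proposition 2). They also fail for a geometrically ergodic walk in three dimensions (Theorem 4).
- In any dimension, the quadratic bound of [4] improves to an affine one for walks with negative drift that are homogeneous on the faces of the orthant and satisfy an emptying condition (Theorem 2).

The bias terms are finite-horizon versions of the differences of a solution of Poisson's equation. In Stein's method such differences are usually estimated by couplings tailored to the model [5]. Lyapunov functions [11] and truncation [16] control the solution itself, which grows quadratically, and do not give the linear growth of its differences. For reflected Brownian motion, pathwise Lipschitz estimates are available when the reflection directions satisfy a contraction condition [8, 14]. Stability does not imply such a condition.

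Our proof treats the cumulative reward as a solution of a discrete oblique derivative problem and shows that stability forces Lipschitz regularity at the corner. It borrows the compactness method of Avellaneda and Lin [2], the harmonic functions in a wedge of Varadhan and Williams [20], their use as test functions for random walks [1], the classical expansion at a corner [13], and Mineka's coupling [15]. Homogeneous Lyapunov functions appear in [9, 10]. The three-dimensional example uses the scattering phenomenon described by Malyshev [17].

Section 2 gives the model and Section 3 a motivating example. The main result is proved in Section 4. Section 5 treats zero drift and higher dimensions, Section 6 contains the two counterexamples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Model

We partition $S$ into the horizontal axis $S_1=\{n_1>0=n_2\}$, the vertical axis $S_2=\{n_2>0=n_1\}$, the origin $S_3$ and the interior $S_4$. From $n\in S_k$ the walk $X(t)$ moves to $n+u\in S$ with probability $p_{k,u}$, where $u\in\{-1,0,1\}^2$. Its transition matrix is $P$, and $L=P-I$. We write
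$$|n|=\max_i|n_i|,\qquad \nabla_ih(n)=h(n+e_i)-h(n),\qquad Q(n,r)=\{x\in S:|x-n|\le r\}.$$
Let $Q_r=Q(0,r)$, and let $O_r(h)=\max_{Q_r}h-\min_{Q_r}h$ be the oscillation of $h$ on $Q_r$.

The drifts are $m^k=\sum_up_{k,u}u$, with $m=m^4$. When $m^1_2,m^2_1>0$ we put
$$a=m^1_1/m^1_2,\qquad b=m^2_2/m^2_1,\qquad \delta_1=am_2-m_1,\qquad \delta_2=bm_1-m_2 .$$

**Assumption 1 (stability).** At least one of $m_1,m_2$ is negative. If $m_2<0$ then $\delta_1>0$, and if $m_1<0$ then $\delta_2>0$. The *margin* $\delta$ is the smallest of the $\delta_i$ that are required to be positive.

These are the classical drift conditions for ergodicity when $m\ne0$; see [10, Section 3.3].

**Assumption 2 (non-degeneracy).** For some $\kappa\in(0,1)$:

1. the transitions of probability at least $\kappa$ connect every state to every other state;
2. the steps $u$ with $p_{4,u}\ge\kappa$ generate the group $\mathbb Z^2$;
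3. $m^1_2\ge\kappa$ and $m^2_1\ge\kappa$;
4. $a^+b^+\le1-\kappa$.

Item 4 excludes no individual stable walk. Indeed, suppose $a,b>0$ and, say, $m_2<0$. Assumption 1 gives $m_1<am_2<0$ and then $m_2<bm_1<abm_2$, so $ab<1$.

Until the end of Section 4 both assumptions are in force, and $c,C$ are positive constants that depend only on $\kappa$. Exchanging the coordinates if necessary, we take $m_2\le m_1$ and put $\nu=-m_2\in(0,1]$. Then $-\nu\le m_1<-a\nu$ and $|a|,|b|\le1/\kappa$. Hence
$$a<1,\qquad |m|\le C\nu,\qquad \delta\le\delta_1\le C\nu. \tag{1}$$
Item 2 gives $\sum_up_{4,u}(v\cdot u)^2\ge c|v|^2$ for all $v$, and $\sum_up_{4,u}u_i^2\ge\kappa$.

There are only finitely many possible graphs in item 1. So for each $r$ there is $l=l(r,\kappa)$ such that any two states of $Q_r$ are joined by at most $l$ steps, each of probability at least $\kappa$. Stopping the walk at the origin or at time $l$ gives, for every $h$,
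$$O_r(h)\le(1-\kappa^l)\,O_{r+l}(h)+2l\max_{Q_{r+l}}|Lh|. \tag{2}$$

### 2.2 Problem statement

We consider rewards that satisfy
$$|F(n)|\le1+|n|,\qquad |\nabla_iF(n)|\le1\ \text{ whenever }n_i\ge1. \tag{3}$$
Every componentwise linear function, that is, one that is affine on each $S_k$, is a multiple of such a reward. The cumulative reward and the bias terms are
$$F^t=\sum_{s<t}P^sF,\qquad D^t_i=\nabla_iF^t .$$
The problem is to bound $|D_i^t(n)|$, uniformly in $t$, by an affine function of $n$. We use the weight $w(n)=|n|+1/\delta$, which is at least $c(1+|n|)$.

Three elementary relations will be needed. First,
$$LF^t=P^tF-F. \tag{4}$$
Second, if $n_i\ge1$ then $n$ and $n+e_i$ lie in the same component, so
$$D_i^{t+1}(n)=\nabla_iF(n)+PD_i^t(n). \tag{5}$$
Third, for $n\in S_1$ we have $Lh(n)=m_2^1\nabla_2h(n)+\sum_up_{1,u}[h(n+u)-h(n+u_2e_2)]$. Therefore
$$\kappa\,|\nabla_2h(n)|\le|Lh(n)|+\max_{Q(n,1)}|\nabla_1h|,\qquad n\in S_1, \tag{6}$$
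and symmetrically on $S_2$.

### 2.3 The inductive approach to the bias terms

The method of [12] starts from coefficients $c_{i,n}(j,x)$ such that
$$\nabla_iPh(n)=\sum_{j,x}c_{i,n}(j,x)\nabla_jh(x)\qquad\text{for all }h. \tag{7}$$
We say that they have *range* $l$ if they vanish for $|x-n|>l$. In [12] they have range one and are translation invariant on each component. One then looks for $A_i,B_i:S\to[0,\infty)$ with
$$\begin{aligned}\nabla_iF(n)+\sum_{j,x}\max\{-c_{i,n}(j,x)A_j(x),\,c_{i,n}(j,x)B_j(x)\}&\le B_i(n),\\ -\nabla_iF(n)+\sum_{j,x}\max\{-c_{i,n}(j,x)B_j(x),\,c_{i,n}(j,x)A_j(x)\}&\le A_i(n).\end{aligned} \tag{8}$$
Induction on $t$ then gives $-A_i\le D_i^t\le B_i$. These constraints are part of each of the finite linear programs in [12].

## 3 Motivating example

In the symmetric walk with joint departures [12], each queue receives a customer with probability $\lambda$. In the interior both queues lose a customer together with probability $\mu=1-2\lambda$. On an axis the non-empty queue loses one with probability $\mu^*\in(0,\mu]$. Here
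$$a=b=1-\mu^*/\lambda,\qquad \delta=(\mu-\lambda)\mu^*/\lambda .$$
For $\mu^*=0.4\mu$ and $F(n)=n_1$, the linear programs are reported to be infeasible when $\lambda/\mu>1/2$. In [12, Section 6.1] this is attributed to the absence of componentwise linear bounds. However, Assumptions 1 and 2 hold with $\kappa=1/8$ throughout $1/2\le\lambda/\mu<1$. Theorem 1 will show that affine bounds exist on this whole interval.

The following informal picture explains the difficulty in general. By (5), a horizontal difference is carried along by the walk until it reaches the vertical axis. There it turns into about $-b$ times a vertical difference. On the horizontal axis a vertical difference turns into about $-a$ times a horizontal one. An estimate by absolute values thus picks up a factor $|ab|$ for each round trip, and stable walks can have $|ab|$ arbitrarily large.

Far from the origin the drift makes round trips rare. Within distance $1/\nu$ of the origin they are frequent, and a different argument is needed.

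## 4 Affine bounds on the bias terms

Subsection 4.1 gives a priori bounds on $F^t$ and $LF^t$. Subsections 4.2 and 4.3 bound the differences of a function $h$ in terms of its oscillation and of $Lh$, first away from the origin and then near it. The main result is in Subsection 4.4 and the error bound in Subsection 4.5.

### 4.1 A Lyapunov function

**Lemma 1.** *There is a $C$-Lipschitz function $V$ with $c|n|\le V(n)\le C|n|$ that has the following properties for $|n|\ge C$. On the axes, $LV(n)\le-c\delta$. In the interior,*
$$LV(n)\le-c\delta+\frac{C}{\nu|n|^2},\qquad \mathbb E_n\big(V(X(1))-V(n)\big)^2\ge c .$$

*Proof.* Let $\delta'=\nu-b^+\max(-m_1,0)$. This equals $\delta_2$ if $m_1<0<b$ and $\nu$ otherwise, so $c\delta\le\delta'\le\nu$. Put
$$a'=a+\frac{\delta_1}{2\nu},\quad b'=b^++\frac{\delta'}{2\nu},\quad M=4+|a'|,\quad \ell_1(x)=x_1-a'x_2,\quad \ell_2(x)=M(x_2-b'x_1).$$
All coefficients are bounded by $C$. Substitution gives $\ell_k(m)\le-c\delta$ and $\ell_k(m^k)\le-c\delta$ for $k=1,2$.

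If $a'>0$, then $\ell_1(m),\ell_2(m)<0$ give $\nu>-b'm_1>a'b'\nu$. So $a'b'<1$ in all cases. It follows that $\ell_2+Mb'\ell_1\ge0$ and $M\ell_1+(a')^+\ell_2\ge0$ on $[0,\infty)^2$. Hence $\max(\ell_1,\ell_2)\ge c|\ell_1-\ell_2|$ there.

Let $\chi(s)=|s|$ for $|s|\ge1$ and $\chi(s)=(3+6s^2-s^4)/8$ otherwise. Then $\chi''=\frac32(1-s^2)^+$ and $\chi-s\chi'=(\chi'')^2/6$. Define
$$V=\frac{\ell_1+\ell_2}2+x_2\chi(s),\qquad s=\frac{\ell_2-\ell_1}{2x_2}=\frac{M+a'}2-\frac{1+Mb'}2\,\frac{x_1}{x_2},$$
with $V=\ell_1$ when $x_2=0$. This function is homogeneous of degree one. We have $|s|\le1$ only where $c\le x_1/x_2\le C$, and $V=\ell_k$ on a cone around $S_k$. Also $V=\max(\ell_1,\ell_2)+x_2(\chi(s)-|s|)$. The first term is at least $c|x|$ if $|s|\ge1/2$, and the second is at least $c|x|$ otherwise.

Differentiation gives
$$\nabla V=\tfrac{1-\chi'}2\nabla\ell_1+\tfrac{1+\chi'}2\nabla\ell_2+\tfrac16(\chi'')^2e_2 .$$
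The Hessian has norm at most $C\chi''/|x|$ and local Lipschitz constant $C/|x|^2$. In the interior, Taylor's formula therefore gives
$$LV\le-c\delta-\tfrac16\nu(\chi'')^2+C\chi''/|n|+C/|n|^2\le-c\delta+C/(\nu|n|^2).$$
On $S_k$ we have $LV=\ell_k(m^k)$. The second moment bound follows from $|\nabla V|\ge c$, which holds because $x\cdot\nabla V=V$. ∎

Let $\tau_r$ be the hitting time of $Q_r$.

**Lemma 2.** *There is $K_0=K_0(\kappa)\ge1$ such that:*

*(a) $\mathbb E_n|X(t)|\le Cw(n)$ for all $t$.*

*(b) If $r\ge K_0/\sqrt\nu$, then $\mathbb E_n\sum_{t<\tau_r}w(X(t))\le Ce^{C/(\nu r)}|n|\,w(n)/\delta$.*

*(c) If $r\ge K_0/\nu$ and $\sigma\le\tau_r$ is a stopping time, then $\delta\,\mathbb E_n\sigma+\mathbb E_n|X(\sigma)|\le C|n|$.*

*Proof.* (a) By Lemma 1 and (1), $LV\le-c\delta$ wherever $V\ge H$, for some $H=C/\delta$. Let $f=\cosh(\theta(V-H)^+)$, where $\theta$ is a small multiple of $\delta$. Since $\sinh\ge\cosh-1$ on $[0,\infty)$,
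$$Lf\le-c\delta\theta(f-1)+C\theta^2f\le-\tfrac12c\delta\theta\,(f-2).$$
So $P^tf\le f+2$. Jensen's inequality gives $P^tV\le V+H+\theta^{-1}\log6$.

(b), (c) We may assume $n\notin Q_r$. Choose $y_0=cr$ below all values of $V$ on $\{|x|\ge r-1\}$. For $j=0,1$ put
$$\varphi_j(y)=\int_{y_0}^y(s+A/\delta)^je^{A/(\nu s)}\,ds .$$
Then $\varphi_j''/\varphi_j'=j/(y+A/\delta)-A/(\nu y^2)$. Choose first $A$ and then $K_0$ large. Outside $Q_r$, the value of $\varphi_j'(V)$ then changes by at most a factor two over one step. Taylor's formula and Lemma 1 give
$$L\varphi_j(V)\le\varphi_j'(V)\Big(LV+\frac{C\delta}A-\mathbf 1_{S_4}\frac{cA}{\nu|n|^2}\Big)\le-c\delta\,\varphi_j'(V).$$
For $\sigma\le\tau_r$, optional stopping yields
$$c\delta\,\mathbb E_n\sum_{t<\sigma}\varphi_j'(V(X(t)))+\mathbb E_n\varphi_j(V(X(\sigma)))\le V(n)\,(V(n)+A/\delta)^j\,e^{A/(\nu y_0)} .$$
Take $j=1$ for (b). For (c), take $j=0$ and use $\varphi_0(y)\ge y-y_0$. ∎

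In particular the walk is positive recurrent and $\pi$ has a finite mean. From (4) and part (a),
$$|LF^t|\le Cw\qquad\text{for all }t. \tag{9}$$
Since $F^t$ grows at most linearly, Dynkin's formula applies to it at $\tau_r$. With part (b) it gives
$$O_R(F^t)\le O_r(F^t)+Ce^{C/(\nu r)}R\,(R+1/\delta)/\delta,\qquad R\ge r\ge K_0/\sqrt\nu. \tag{10}$$

### 4.2 Differences away from the origin

**Lemma 3.** *There is $c_0=c_0(\kappa)>0$ such that, if $1\le r<|n|$ and $\nu r\le c_0$, then for every $h$ and $i=1,2$,*
$$|\nabla_ih(n)|\le C\Big(\frac1r\operatorname*{osc}_{Q(n,r)}h+r\max_{Q(n,r)}|Lh|\Big).$$

*Proof.* The claim is trivial for bounded $r$, so let $r$ be large. Normalize the bracket to be one. Choose $c_0$ so that $|m|r\le\kappa/10$. In the interior, each coordinate then increases with probability at least $\kappa/3$.

*Step 1: the case $r<n_i$.* By symmetry let $i=1$. Write $e_1$ as a difference of two sums of interior steps of probability at least $\kappa$. From any state far from the vertical axis, the walk can first move up a bounded distance and then follow either sum. Hence there is a fixed $k$ such that $\hat P=((I+P)/2)^k$ has the following property: for each $x\in Q(n,r/2)$ there is $x'$ with $\hat P(x,x')\ge c$ and $\hat P(x,x'+e_1)\ge c$.

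Couple two $\hat P$-chains $Y$ and $Y+Ze_1$, starting from $Y=n$ and $Z=1$. With probability $c$ each, $(x,z)$ moves to $(x',z+1)$ or to $(x'+e_1,z-1)$. Otherwise the two chains make the same step. Stop at the first time $T$ at which $Z=0$, $Z\ge r/4$ or $|Y-n|\ge r/4$. Since $Z$ is a lazy symmetric walk, $\mathbb ET\le Cr$ and $\mathbb P(Z(T)\ge r/4)\le4/r$.

Let $f(x)=(y_1-ay_2)^2+y_2^2$, where $y=x-n$. Then $Lf\le C$ on $Q(n,r)$. In the interior this follows from $|m|r\le1$. On the axis, the first-order term is $2y_2m_2^1\le0$. So $\mathbb Ef(Y(T))\le Cr$, which gives $\mathbb P(|Y(T)-n|\ge r/4)\le C/r$. Dynkin's formula for the two chains now gives
$$|\nabla_1h(n)|\le r\,\mathbb P(Z(T)\ne0)+2k\,\mathbb ET/r\le C .$$

*Step 2: the remaining case.* By symmetry let $i=2$ and $n_2\le r<n_1$. For $x\in Q(n,r/2+1)$, Step 1 with radii $r/4$ and $x_2/4$ gives
$$|\nabla_1h(x)|\le C,\qquad|\nabla_2h(x)|\le Cr/(1+x_2).$$
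By (6), $|\nabla_2h|\le C$ on $S_1\cap Q(n,r/2)$.

Let $\sigma$ be the exit time from $Q(n,r/2)\setminus S_1$, and let $v(x)=\mathbb E_x\sum_{t<\sigma}Lh(X(t))$. On this set $x_2(2r-x_2)$ has drift at most $-\kappa/2$. Hence $\mathbb E_x\sigma\le Crx_2$ and $|v(x)|\le Cx_2$. Step 1, applied to $v$ with radius $x_2/8$, gives $|\nabla_2v|\le C$ on $Q(n,r/4)$; for $x_2<8$ this bound is immediate. So on $Q(n,r/4)$ the function $g=\nabla_2(h+v)$ satisfies
$$Lg=0\text{ off the axis},\qquad|g|\le C\text{ on the axis},\qquad|g(x)|\le Cr/(1+x_2).$$

Let $d(x)=r/4-|x-n|$. Suppose $M=\max_{Q(n,r/4)}d|g|$ is attained at $x$, and write $d=d(x)$. Fix a small $\eta>0$. If $1+x_2\ge\eta d$, then $M\le Cr/\eta$.

Otherwise, run the walk from $x$ until $X_2=0$, $X_2\ge\eta d$ or $|X_1-x_1|\ge d/4$. The drift of $X_2^2$ is at least $\kappa/2$, so the mean duration is at most $C\eta^2d^2$. The drift of $(X_1-x_1)^2$ is at most $C$, so the third exit has probability at most $C\eta^2$. At that exit $|g|\le2M/d$. Therefore $M\le Cr/\eta+C\eta^2M$.

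For small $\eta$ we get $M\le Cr$ in both cases. Thus $|g(n)|\le C$, and so $|\nabla_2h(n)|\le C$. ∎

### 4.3 Oscillation near the origin

The next lemma is the central step, and the only place where item 4 of Assumption 2 is used.

**Lemma 4.** *There is $\varepsilon_0=\varepsilon_0(\kappa)\in(0,1/4)$ with the following property. If $1/\varepsilon_0\le R\le\varepsilon_0/\nu$, then for every $h$ there is $\theta\in[\varepsilon_0,1/4]$ such that*
$$O_{\theta R}(h)\le\frac\theta2\Big(O_R(h)+\frac{R^2}{\varepsilon_0}\max_{Q_R}|Lh|\Big).$$

*Proof.* Suppose not. Then there is a sequence of walks, radii and functions, whose index we suppress, along which
$$R\to\infty,\qquad\nu R\to0,\qquad h(0)=0,\qquad O_R(h)\le1,\qquad R^2\max_{Q_R}|Lh|\to0,$$
while $\liminf O_{\theta R}(h)\ge\theta/2$ for every $\theta\in(0,1/4]$. We may assume that the transition probabilities converge. The limit walk has $m=0$, a positive definite interior covariance, $m_2^1,m_1^2>0$ and $a^+b^+<1$. In this proof, constants may depend on the limit walk. We reach a contradiction by showing that, along a subsequence,
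$$\limsup O_{\theta R}(h)=o(\theta)\qquad\text{as }\theta\to0. \tag{11}$$

*Step 1: the wedge.* Choose a linear complex coordinate $z=|z|e^{i\omega}$ in which the limiting covariance is the identity. We arrange that the quadrant becomes the wedge $0\le\omega\le\xi$, where $\xi<\pi$, with the horizontal axis at $\omega=0$. The limits of $m^1$ and $m^2$ then have arguments $\pi/2+\beta_1$ and $\xi-\pi/2-\beta_2$, with $|\beta_k|<\pi/2$. Put $\alpha=(\beta_1+\beta_2)/\xi$, so that $|\alpha|<\pi/\xi$. We claim that
$$\alpha+\pi/\xi>1. \tag{12}$$
Otherwise $0<\pi/2+\beta_1\le\xi-\pi/2-\beta_2<\xi$. Then $(a,1)$ and $(1,b)$ both point into the open quadrant, and their slopes satisfy $1/a\le b$. This contradicts $a^+b^+<1$.

For angles $\beta_k'\in(-\pi/2,\pi/2)$ with $\alpha'=(\beta_1'+\beta_2')/\xi>0$, let
$$N=|z|\cos(\alpha'\omega-\beta_1')^{1/\alpha'} .$$
This function is positive and smooth on the closed wedge minus its vertex, and homogeneous of degree one. Since $N^{\alpha'}=\operatorname{Re}(e^{-i\beta_1'}z^{\alpha'})$, the derivative of $N$ along $m^k$ on the $k$-th side has the sign of $\beta_k'-\beta_k$. Moreover
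$$\Delta N^\gamma=\gamma(\gamma-\alpha')N^{\gamma-2}|\nabla N|^2 .$$
As $|m|R\to0$, Taylor's formula transfers these strict signs to $LN^\gamma$ on $Q_R\setminus Q_{r_0}$, for some fixed $r_0$ and far enough along the sequence.

*Step 2: the case $\alpha>1$.* Choose $\beta_k'<\beta_k$ with $\alpha'>1$, and $1<\gamma<\min(\alpha',2)$. Then $LN^\gamma\le-cR^{\gamma-2}$ on $Q_R\setminus Q_{r_0}$. The maximum principle on this set gives
$$\min_{Q_{r_0}}h-C(N/R)^\gamma\le h\le\max_{Q_{r_0}}h+C(N/R)^\gamma\qquad\text{on }Q_R .$$
Thus $O_r(h)\le O_{r_0}(h)+C(r/R)^\gamma$ for $r\le R$. Together with (2) this gives $O_{r_0}(h)\le CR^{-\gamma}$, and (11) follows. From now on let $\alpha\le1$.

*Step 3: an approximate maximum principle.* Choose $\beta_k'>\beta_k$ with $0<\alpha'<2$. Then $LN^2\ge c$ on $Q_R\setminus Q_{r_0}$. Fix $H>\max_{Q_{r_0}}N^2$. The function $\max(N^2,H)$ has non-negative drift on $Q_R$, and drift at least $c$ where $N^2\ge H$.

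Fix $s\in(0,1)$. It follows that the walk spends mean time at most $CR^2$ in $\{N^2\ge H\}$ before it leaves $Q_{sR}$. From any state it reaches $\{N^2\ge H\}$ within a bounded number of steps with probability at least $c$. So the mean exit time from $Q_{sR}$ is also at most $CR^2$. Dynkin's formula gives
$$\min_{sR<|x|\le sR+1}h(x)-o(1)\le h\le\max_{sR<|x|\le sR+1}h(x)+o(1)\qquad\text{on }Q_{sR}. \tag{13}$$

*Step 4: the limit.* Lemma 3 gives $|\nabla_ih(n)|\le C/|n|$ for $2\le|n|\le R/2$. Along a subsequence, $h(\lfloor Rx\rfloor)$ therefore converges locally uniformly on $\{x\ge0:0<|x|<1/2\}$. The limit $v$ is bounded and satisfies $|\nabla v|\le C/|x|$. Summation by parts against smooth test functions shows that $v$ is weakly harmonic in the coordinate $z$, hence harmonic.

To identify the boundary condition, take a box $Q$ of radius a small multiple of $R$, centered on the horizontal axis and away from the vertical axis. Let $\tilde h(n)$ be the mean of $h$ at the exit from $Q$. The drift of $x_2^2$ is at least $\kappa/2$ on $Q$. So the mean exit time is $O(R^2)$, and $\tilde h-h\to0$.

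We have $L\tilde h=0$ on $Q$ and, by translation invariance, $L\nabla_1\tilde h=0$ except in the last column. On a smaller concentric box, Lemma 3 applied twice gives $\nabla_j\tilde h=O(R^{-1})$ and $\nabla_j\nabla_1\tilde h=O(R^{-2})$ for $j=1,2$. Let $p_\pm$ be the interior probabilities of $u_2=\pm1$. The interior equation now reads
$$p_+\nabla_2\tilde h(x)-p_-\nabla_2\tilde h(x-e_2)=O(R^{-2}).$$
Since $p_+-p_-=O(R^{-1})$ and $p_+\ge\kappa/3$, also $\nabla_2\nabla_2\tilde h=O(R^{-2})$.

The rescaled first differences of $\tilde h$ are thus uniformly Lipschitz. Hence $v$ is $C^1$ up to the axis, and the equation $L\tilde h=0$ on the axis gives $m^1\cdot\nabla v=0$. In the same way, $m^2\cdot\nabla v=0$ on the vertical axis.

*Step 5: expansion at the vertex.* The function $f=2\partial v/\partial z$ is holomorphic. The boundary conditions say that $e^{i\beta_1}z^{1-\alpha}f(z)$ is real on both sides of the wedge. As a function of $\zeta=z^{\pi/\xi}$, it extends by Schwarz reflection to a punctured disc. It is $O(|z|^{-\alpha})=o(1/|\zeta|)$, so the singularity is removable. Integration gives real numbers $v_0,v_1$ such that
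$$v=v_0+v_1\operatorname{Re}\big(e^{-i\beta_1}z^\alpha/\alpha\big)+O\big(|z|^{\alpha+\pi/\xi}\big),$$
where $z^\alpha/\alpha$ is read as $\log z$ if $\alpha=0$.

If $\alpha\le0$, then $v_1=0$ because $v$ is bounded. Suppose $\alpha>0$ and $v_1\ne0$. Since $\cos(\alpha\omega-\beta_1)>0$ on $[0,\xi]$, the function $v-v_0$ has a strict constant sign on $\{|x|=s\}$ for small $s$. But it tends to zero at the vertex, which contradicts (13).

So $v_1=0$, and (13) gives $\limsup O_{\theta R}(h)\le C\theta^{\alpha+\pi/\xi}$. By (12), this proves (11). ∎

**Lemma 5.** *For $1\le r\le R\le\varepsilon_0/\nu$ and every $h$,*
$$O_r(h)\le Cr\Big(\frac{O_R(h)}R+R\max_{Q_R}|Lh|\Big).$$

*Proof.* Let $R_0=R$. While $R_j\ge1/\varepsilon_0$, put $R_{j+1}=\theta R_j$, with $\theta$ given by Lemma 4 at radius $R_j$. The ratios $y_j=O_{R_j}(h)/R_j$ satisfy $y_{j+1}\le(y_j+G)/2$, where $G=R\max_{Q_R}|Lh|/\varepsilon_0$. Hence $y_j\le y_0+G$. Every $r\in[1,R]$ lies in one of the intervals $[\varepsilon_0R_j,R_j]$. ∎

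### 4.4 Main result: An affine bound at every stable load

We first treat the states within distance of order $1/\nu$ from the origin. Constants $C_K$ may depend on $K$ as well as on $\kappa$.

**Proposition 1.** *For every $K\ge K_0$ we have $|D_i^t(n)|\le C_K\delta^{-2}$ for all $n\in Q_{K/\nu}$ and all $i,t$.*

*Proof.* Let $h=F^t$ and $R=2K/\nu$. By (1) and (9), $|Lh|\le C_K/\delta$ on $Q_R$. Lemma 5 gives
$$O_r(h)\le C\nu r\,O_R(h)+C_Kr/\delta^2,\qquad1\le r\le\varepsilon_0/\nu. \tag{14}$$
Fix $\eta\le\varepsilon_0$ with $C\eta\le1/2$, and put $\nu_0=(\eta/K_0)^2$.

Suppose $\nu\le\nu_0$. Then (10) and (14) both apply with $r=\eta/\nu$. Together they give $O_R(h)\le\frac12O_R(h)+C_K/(\nu\delta^2)$, so $O_R(h)\le C_K/(\nu\delta^2)$. Using (14) again, $O_r(h)\le C_Kr/\delta^2$ for all $1\le r\le R$. The claim follows from Lemma 3 with radius $\min(|n|/2,c_0/\nu)$. If that radius is below one, then $|n|\le C_K$, and the claim follows from the bound on $O_{|n|+1}(h)$.

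Suppose $\nu>\nu_0$, and take $r=2K/\nu_0$ in (2). By (10), $O_{r+l}(h)\le O_r(h)+C_K/\delta^2$. So (2) and (9) give $O_r(h)\le C_K/\delta^2$, which implies the claim. ∎

The next lemma shows that a walk started near the horizontal axis is unlikely to reach the vertical axis far from the origin.

**Lemma 6.** *There is $c_1=c_1(\kappa)>0$ with the following property. Let $n_2\le1$, and let $\sigma$ be a finite stopping time that is at most the hitting time of $\{x_1=0\}$. Then*
$$\mathbb E_n\big[e^{c_1\nu X_2(\sigma)};\,X_1(\sigma)=0\big]\le C .$$

*Proof.* Put $\theta=c_1\nu$, $z(x)=x_2-x_1/2$ and $y(x)=(a+\eta)x_2-x_1$, with $\eta\in(0,1)$. We have $z(m)\le-\nu/2$. For small $c_1$ this gives $Le^{\theta z}\le0$ in the interior. On $S_1$ we have $Le^{\theta z}\le C\theta e^{-\theta x_1/2}$.

Next, $y(m)\ge-\eta\nu$ and $y(m^1)\ge\eta\kappa$. Use $e^s\ge1+s+s^2/4$ for $|s|\le1$. In the interior this gives
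$$Le^{\theta y/4}\ge(c\theta^2-\theta\eta\nu/4)\,e^{\theta y/4}\ge0,$$
provided $\eta$ is a small enough constant. On $S_1$ it gives $Le^{\theta y/4}\ge c\theta e^{-\theta x_1/4}$.

For a large constant $A$, the function $U=e^{\theta z}-Ae^{\theta y/4}$ therefore satisfies $LU\le0$ on $\{x_1\ge1\}$. Since $a<1$ we have $y\le2z$, so $U\ge\frac12e^{\theta z}-\frac12A^2$. Optional stopping and $U(n)\le e^\theta$ complete the proof. ∎

**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on $\kappa$, such that for every reward satisfying (3),*
$$|D_i^t(n)|\le\frac C\delta\Big(|n|+\frac1\delta\Big)\qquad\text{for all }n\in S,\ t\ge0,\ i=1,2 .$$

*Proof.* Fix a horizon $T$. Let $\Lambda_i$ be the supremum of $|D_i^t(n)|/w(n)$ over $t\le T$ and $n\in S$. It is finite because $F^t$ grows at most linearly. Let $\Lambda_0$ be the same supremum for $i=1$, restricted to $n_2\le1$.

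Let $K\ge\max(K_0,1/c_1)$, and let $\sigma_i$ be the first time at which $X_i=0$ or $X\in Q_{K/\nu}$. Iterate (5) up to time $\min(\sigma_i,t)$. By Lemma 2(c) and Proposition 1, for $t\le T$,
$$|D_i^t(n)|\le\frac{C_K}\delta w(n)+\mathbb E_n\Big[\max_{s\le T}|D_i^s(X(\sigma_i))|;\ X(\sigma_i)\notin Q_{K/\nu}\Big]. \tag{15}$$
By (6) and (9), $|D_2^s|\le C(1+\Lambda_0)w$ on $S_1$ and $|D_1^s|\le C(1+\Lambda_2)w$ on $S_2$. Also $\mathbb E_nw(X(\sigma_i))\le Cw(n)$ by Lemma 2(c). Hence
$$\Lambda_2\le C_K/\delta+C\Lambda_0,\qquad\Lambda_1\le C_K/\delta+C\Lambda_2 .$$
If $i=1$ and $n_2\le1$, Lemma 6 bounds the expectation in (15) by
$$C\Lambda_1\sup_{y>K/\nu}(y+1/\delta)e^{-c_1\nu y}\le C\Lambda_1Ke^{-c_1K}/\delta .$$
Since $w\ge1/\delta$, it follows that
$$\Lambda_0\le C_K/\delta+CKe^{-c_1K}\Lambda_1 .$$
The constants $C$ do not depend on $K$. For a large enough $K=K(\kappa)$, the three inequalities give $\Lambda_1,\Lambda_2\le C/\delta$. This bound does not depend on $T$. ∎

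The order of the slope cannot be improved. Let each coordinate increase with probability $1/4-\varepsilon$ and, if positive, decrease with probability $1/4$, with one coordinate moving at a time. Then $\delta=\varepsilon/(1-4\varepsilon)$. For $F(n)=n_1$, the term $D_1^t(n)$ increases to the mean time needed to empty a queue of length $n_1+1$, which is $(n_1+1)/\varepsilon$.

### 4.5 An error bound that is uniform in the load

**Corollary 1.** *In the setting of Theorem 1, let $\bar P$ be any nearest-neighbor transition matrix on $S$ with a stationary distribution $\bar\pi$ of finite mean. Put $q(n)=\sum_x|\bar P(n,x)-P(n,x)|$. Then*
$$\Big|\mathcal F-\sum_n\bar\pi(n)F(n)\Big|\le\frac C\delta\sum_n\bar\pi(n)\,q(n)\Big(|n|+\frac1\delta\Big).$$

*Proof.* This is the argument of [18]. By (4), $\bar\pi F-\bar\pi P^tF=\bar\pi(\bar P-P)F^t$, and Theorem 1 bounds the right-hand side as claimed. The Cesàro averages of $P^tF(n)$ converge to $\mathcal F$, because $P^t(n,x)\le\pi(x)/\pi(n)$ and $\pi|F|<\infty$. They are dominated by $Cw(n)$, so we may pass to the limit under $\bar\pi$. ∎

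For example, let $\bar\pi(n)=\prod_i(1-r_i)r_i^{n_i}$, with $\delta/H\le1-r_i\le H\delta$ for some $H\ge1$. Suppose that $q=0$ in the interior and $q\le\bar q$ elsewhere. Then the error is at most $CH^2\bar q/\delta$. For fixed $H$ and small $\delta$, the mean queue lengths under $\bar\pi$ are of order $1/\delta$. Their relative error is therefore $O(\bar q)$, uniformly as $\delta\to0$.

## 5 Generalization and variations

From here on, constants may depend on the walk.

### 5.1 Zero drift

An ergodic walk can have $m=0$. Theorem 1 does not extend to this case.

**Proposition 2.** *Suppose the walk is irreducible and positive recurrent, $m=0$, and $\pi$ has a finite mean. Then the bias terms of $F(n)=n_1+n_2$ have no affine bound.*

*Proof.* Start at $(N,N)$ and let $t=\lfloor N^2/16\rfloor$. By Doob's inequality, both coordinates stay above $N/2$ up to time $t$ with probability at least $1/2$. So $F^t(N,N)\ge tN/2$. On the other hand, $F^t(0)\le t\mathcal F/\pi(0)$. For large $N$, one of the $2N$ bias terms along a monotone path from $0$ to $(N,N)$ is therefore at least $cN^2$. ∎

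### 5.2 Negative drift in higher dimensions

Consider a walk on $\{0,1,\dots\}^d$ with steps in $\{-1,0,1\}^d$, whose step distribution depends only on which coordinates are zero. As in [4], it has *negative drift* if each coordinate has negative drift in every state where it is positive.

For $J\subseteq\{1,\dots,d\}$, let $S^J=\{x:x_j=0\text{ for }j\in J\}$. The walk satisfies the *emptying condition* if for all $J$ and $r$ there is $l$ such that $S^J$ can be reached in at most $l$ steps from every $n$ with $\max_{j\in J}n_j\le r$. This holds, for instance, if $P(n,n-e_i)>0$ whenever $n_i>0$.

**Theorem 2.** *If such a walk has negative drift and satisfies the emptying condition, then $|D_i^t(n)|\le C(1+|n|)$ for all $i,n,t$ and all rewards satisfying (3).*

*Proof.* For small $\theta>0$ and $s\in\{\theta/2,\theta\}$, we have $Pe^{sx_j}\le(1-c)e^{sx_j}+C\mathbf 1_{x_j=0}$. This has three standard consequences.

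- By Jensen's inequality, $\mathbb E_n|X(t)|\le C(1+|n|)$. Hence $|LF^t(n)|\le C(1+|n|)$.
- The hitting time $\sigma$ of $\{x_i=0\}$ satisfies $\mathbb E_n\sigma^2\le C(1+n_i)^2$.
- By the emptying condition and geometric trials, the hitting time of $S^J$ from $x$ has second moment at most $C\sum_{j\in J}e^{\theta x_j/2}$.

We also need the bound
$$\mathbb E_ne^{\theta X_j(\sigma)}\le C\qquad\text{if }n_j=0 .\tag{16}$$
For small $\eta$ and $\theta$, the drift of $e^{\theta(x_j-\eta x_i)}$ is non-positive if $x_j>0$ and at most $Ce^{-\theta\eta x_i}$ if $x_j=0$. The bounded function $e^{-\theta\eta x_i}$ has drift at least $ce^{-\theta\eta x_i}$ if $x_i>0$. Subtracting a large multiple of the second function from the first gives a supermartingale up to $\sigma$ that is bounded below. This proves (16).

Let $M_J$ be the supremum of $|D_i^t(n)|/(1+|n|)$ over $t\ge0$, $n\in S^J$ and $i\notin J$, with $M_{\{1,\dots,d\}}=0$. We show by downward induction on $J$ that $M_J<\infty$. Fix $i\notin J$ and put $J'=J\cup\{i\}$.

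Run two copies of the walk, from $x$ and from $x+e_i$, until they hit $S^{J'}$ at times $T$ and $T'$. Their final positions are joined within $S^{J'}$ by at most $d(1+T+T')$ unit steps. Dynkin's formula for both copies gives
$$|D_i^t(x)|\le C(1+M_{J'})(1+|x|)\,\mathbb E(1+T+T')^2\le C(1+M_{J'})(1+|x|)\sum_{j\in J'}e^{\theta x_j/2}.$$
Now let $n\in S^J$. Iterate (5) up to $\sigma$ and use the last bound at $x=X(\sigma)$. Since $|X(\sigma)|\le|n|+\sigma$, the Cauchy–Schwarz inequality and (16) give $|D_i^t(n)|\le C(1+M_{J'})(1+|n|)$. So $M_J<\infty$. The case $J=\emptyset$ is the theorem. ∎

## 6 Examples

### 6.1 A stable walk for which the induction fails

Let $P_\varepsilon$ be the walk with the following transition probabilities, multiplied by six. The remaining probability is a self-loop.

| | $e_1$ | $e_2$ | $-e_1$ | $-e_2$ |
|---|---|---|---|---|
| interior | $1-\varepsilon$ | $1-3\varepsilon$ | $1$ | $1$ |
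| horizontal axis | $1-\varepsilon$ | $1-3\varepsilon$ | $2$ | $0$ |
| vertical axis | $1-\varepsilon$ | $3-3\varepsilon$ | $0$ | $1$ |
| origin | $1-\varepsilon$ | $3-3\varepsilon$ | $0$ | $0$ |

Thus an idle second server helps the first, while an idle first server creates work for the second. For $0<\varepsilon\le1/6$ we have $a<0$ and $6\delta=\varepsilon/(1-\varepsilon)$. Theorem 1 applies with $\kappa=1/12$.

**Theorem 3.** *Let $F(n)=n_1+n_2$ and $l\ge1$. For all sufficiently small $\varepsilon>0$, the constraints (8) for $P_\varepsilon$ have no solution $A_i,B_i:S\to[0,\infty)$, for any coefficients of range $l$ that satisfy (7).*

*Proof.* Suppose there is a solution, and put $\rho_i=A_i+B_i$. Adding the two constraints gives
$$\sum_{j,x}|c_{i,n}(j,x)|\,\rho_j(x)\le\rho_i(n). \tag{17}$$
We regard $\rho_i(n)$ as the length of the edge $(i,n)$ from $n$ to $n+e_i$, as in path coupling [6].

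*Step 1: the lengths tend to infinity.* By (5), $D_i^t(n)=t$ for $t\le n_i+1$. So $\rho_i(n)\ge n_i+1$.

If $n\in S_2$, take $h(x)=x_2$ in (7) with $i=1$. This gives $\sum_x|c_{1,n}(2,x)|\ge1/3$, so $\rho_1(n)\ge(n_2-l)/3$ by (17). If $n_1\ge1$, take $h=\mathbf 1\{x_1\ge n_1\}$. This gives
$$\rho_1(n)\ge\tfrac16\min_{|x_2-n_2|\le l}\rho_1(n_1-1,x_2).$$
By induction on $n_1$, the function $\rho_1$ tends to infinity along every column. Together with $\rho_1(n)>n_1$, this gives $\rho_1(n)\to\infty$ as $|n|\to\infty$. The same argument applies to $\rho_2$, with $1/6$ in place of $1/3$.

*Step 2: a reduction.* We will construct bounded $\psi_1,\psi_2\ge0$, not both zero, with the following property. For every edge with $\psi_i(n)>0$ there is a function $f$ such that
$$|\nabla_jf|\le\psi_j\text{ on }Q(n,l)\text{ for }j=1,2,\qquad\nabla_iP_\varepsilon f(n)>\psi_i(n). \tag{18}$$
By Step 1, the ratio $\psi_i(n)/\rho_i(n)$ then attains a positive maximum $M$. At a maximizing edge, (7), (17) and (18) give the contradiction
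$$\psi_i(n)<\sum_{j,x}|c_{i,n}(j,x)|\,\psi_j(x)\le M\rho_i(n)=\psi_i(n).$$

*Step 3: weights near the origin.* Give both edges at $n$ the weight $y_k$, where $k=n_1+n_2$ and $y_k$ is a fixed positive multiple of $((k-2l)^+)^2$. We verify (18) for these weights when $\varepsilon=0$ and $k>2l$.

First take $f(x)=\sum_{j<x_1+x_2}y_j$. If $n_1\ge1$, then for both $i$,
$$\nabla_iP_0f(n)=y_k+(y_{k+1}-2y_k+y_{k-1})/3>y_k .$$
If $n=(0,k)$, then
$$\nabla_2P_0f(n)=y_k+\big(4(y_{k+1}-y_k)-(y_k-y_{k-1})\big)/6>y_k .$$
For the horizontal edge at $(0,k)$, let $f$ instead be the weighted graph distance from $(0,k+1)$. Since $y$ is non-decreasing,
$$\begin{gathered}f(0,k)=y_k,\qquad f(1,k)=2y_k,\qquad f(2,k)=2y_k+y_{k+1},\qquad f(1,k+1)=y_{k+1},\\ f(0,k-1)=y_k+y_{k-1},\qquad f(1,k-1)=y_k+2y_{k-1}.\end{gathered}$$
Hence $\nabla_1P_0f(0,k)=(2y_{k+1}+4y_k+y_{k-1})/6>y_k$. On any finite set of edges, these strict inequalities persist for small $\varepsilon$.

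*Step 4: weights away from the origin.* Let $\|x\|$ and $\omega$ be the usual polar coordinates, and put
$$Y(x)=\|x\|^{-1/12}\cos(\omega/10+\pi/4).$$
On the quadrant, $Y$ is positive and strictly superharmonic. Its derivative along $(-1,1)$ on the horizontal axis is negative, since $\tan(\pi/4)>5/6$. Its derivative along $(1,2)$ on the vertical axis is negative, since $\tan(3\pi/10)<5/3$. These are the directions of the boundary drifts of $P_0$. So $(P_0-I)Y(n)<0$ for large $|n|$.

Fix $s_0<1<s_1$ such that $Y\ge2$ for $|x|\le s_0$ and $Y\le1/2$ for $x_1+x_2\ge s_1$. Put $\eta=(s_0/8s_1)^2$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We choose $r$ large, then $R$ large, then $\varepsilon$ small. For $n\neq0$ define
$$Z(n)=1-Y(n/r)\,\zeta(\|n\|/R),\qquad b_1=e^{-n_1/R},\qquad b_2=e^{-n_2/R}\big(1.01-e^{-n_1/(20R)}\big),$$
$$g_1=\tfrac32Z+\tfrac\eta{100}b_1,\qquad g_2=Z+\tfrac\eta{100}b_2 ,$$
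and put $g_i(0)=-1$.

Write $L=P_\varepsilon-I$, and let $\varepsilon\le1/(20R)$. A direct computation gives $6Lb_i\ge b_i/(4R^2)$ in the interior and $6Lb_i\ge b_i/R$ on $S_i$. For $Z$ there are three regions.

- On the finite set where $|n|\ge s_0r$ and $\|n\|\le R-2$, we have $LZ>0$ for small $\varepsilon$.
- For $\|n\|\ge2R+2$, we have $LZ=0$.
- In between, $b_i\ge c$. Here $|LZ|$ is at most $C(r/R)^{1/12}R^{-2}$ in the interior and at most $C(r/R)^{1/12}R^{-1}$ on the axes, with absolute constants $c,C$.

For $R/r$ large, it follows that
$$Lg_i(n)>0\qquad\text{if }n_i\ge1\text{ and }|n|\ge s_0r. \tag{19}$$

*Step 5: combining the weights.* Take $y_k=((k-2l)^+)^2/(4s_1r)^2$. With $k=n_1+n_2$, put
$$\psi_i(n)=\max(y_k,g_i(n))\ \text{ if }k\le2s_1r,\qquad\psi_i(n)=g_i(n)\ \text{ otherwise}.$$
We have $g_i\ge1/2$ for $k\ge s_1r$, and $y_k\le1/4$ for $k\le2s_1r$. So $\psi_i$ is bounded and non-negative, and $\psi_i\ge g_i$ everywhere.

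Consider an edge with $\psi_i(n)>\max(g_i(n),0)$. Then $k<s_1r$ and $\psi_i(n)=y_k$. On $Q(n,l)$, the weights $\psi$ dominate those of Step 3. So Step 3 gives (18).

Consider next an edge with $\psi_i(n)=g_i(n)$. Since $g_i<0$ on $Q_{s_0r}$, we have $|n|>s_0r$ and hence $g_i(n)\ge\eta$. This gives $Z(n)\ge\eta/2$ and $1.4\le g_1(n)/g_2(n)\le1.6$. Near $n$, all first differences of $g_1$ and $g_2$ are $O(1/r)$. There are three cases.

- If $n_i\ge1$, choose $f$ near $n$ with $\nabla_if=g_i$ and $f=0$ on the line $x_i=n_i$. Its differences in the other direction are $O(l/r)$. By (19), $\nabla_iP_\varepsilon f(n)=P_\varepsilon g_i(n)>g_i(n)$.
- If $i=1$ and $n_1=0$, take $f(x)=0.99\,(g_1(n)x_1-g_2(n)x_2)$. Then $\nabla_1P_\varepsilon f(n)=0.99\,(5g_1(n)+2g_2(n))/6>g_1(n)$.
- If $i=2$ and $n_2=0$, take $f(x)=0.99\,(g_1(n)x_1+g_2(n)x_2)$. Then $\nabla_2P_\varepsilon f(n)=0.99\,(g_1(n)+5g_2(n))/6>g_2(n)$.

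In each case $|\nabla_jf|\le g_j\le\psi_j$ on $Q(n,l)$, once $r$ is large in terms of $l$. This proves (18). ∎

### 6.2 Quadratic bias terms in three dimensions

Consider three queues, of which at most one changes in a step. The following probabilities are multiplied by $32$, and the remainder is a self-loop.

- Queue $3$ grows with probability $1$. If non-empty, it shrinks with probability $2$.
- Queue $i\in\{1,2\}$ grows with probability $1$ if $n_{3-i}>0$, and with probability $4$ otherwise.
- If non-empty, queue $i\in\{1,2\}$ shrinks with probability $2$ if $n_3>0$, and with probability $10$ otherwise.

**Theorem 4.** *This walk is geometrically ergodic. For $F(n)=n_1$ and all large $N$, there are $i$ and $n$ with $|n|=N$ and $|D_i^N(n)|\ge cN^2$.*

*Proof.* The walk is irreducible and aperiodic. For $i=1,2$, the function $W_i=n_i+5n_3$ has drift at most $-1/32$ wherever it is positive. For small $\theta$, the function $e^{\theta W_1}+e^{\theta W_2}$ therefore satisfies a geometric drift condition.

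If $X_3(0)=N$, then for $N$ steps $(X_1,X_2)$ follows the planar walk that has the rules for $n_3>0$. Start this planar walk at $(k,0)$, and let $\sigma$ be its hitting time of $\{x_1=0\}$. Before $\sigma$, the process $2X_1-3X_2$ has drift $1/32$, and at $\sigma$ it is non-positive. An exponential supermartingale gives $p:=\mathbb P(\sigma<\infty)\le e^{-ck}$. Fix $k$ with $p\le1/200$. Optional stopping gives
$$\mathbb EX_1(t)\ge(1-p)\,t/64 .$$
Before $\sigma$, the coordinate $X_2$ is an initially empty queue with load $1/2$. So $\mathbb EX_2(t)\le1+pt$. By the symmetry between the first two queues,
$$F^N(k,0,N)-F^N(0,k,N)=\sum_{t<N}\mathbb E[X_1(t)-X_2(t)]\ge\sum_{t<N}\Big(\frac t{128}-1\Big).$$
For $N\ge k$, the two states are joined by $2k$ unit steps through states of norm $N$. The claim follows. ∎

The planar walk in this proof has $a=b=2$, so it can escape along either axis. Stability rules this out in two dimensions. In three dimensions, it can occur while the third queue is long without destroying ergodicity.

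## 7 Discussion

For non-degenerate walks in the quarter-plane that satisfy the strict drift conditions, the bias terms of componentwise linear rewards always have affine bounds. When the linear programs of [12] are infeasible for such a walk, the cause lies in the inductive constraints. Theorem 3 shows that richer bounding functions and better coefficients of a fixed range do not always remove the problem. The proof of Theorem 1 uses information that (8) discards: the bound (9) on $LF^t$, and the fact that $D_1^t$ and $D_2^t$ are differences of a single function.

Three questions remain. The constant in Theorem 1 comes partly from a compactness argument, and numerical use of Corollary 1 needs an explicit value. We do not know whether the constant stays bounded as $a^+b^+\to1$. Finally, Theorems 2 and 4 leave open exactly which walks in higher dimensions have affine bounds.
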